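# Reading qubits with continuous weak measurements: isotropic monitoring maximizes the mean-square error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a qubit's initial state can be hidden from a detector of given efficiency η. We consider diffusive monitoring of any finite set of Pauli observables, with arbitrary dephasing and an arbitrary Hamiltonian, but without feedback or energy relaxation. For constant Hamiltonians and infinitely long records, isotropic three-axis monitoring has the largest mean-square readout error, averaged over the monitored axes. We give this error in closed form and find all schemes that attain it. Every such scheme also has a basis whose mutual information plateau is at least 90% of the isotropic one. The averaged error never decreases with the drive amplitude. For any prescribed time-dependent drive, the information still to come after time t is at most e^{−2ηΓt} bits, where Γ is the total dephasing rate. The proofs use a Hilbert space whose reproducing kernel is the binary information function. In it, measurement and dephasing are symmetric operators and the Hamiltonian is antisymmetric.

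## 1. Introduction

A weakly monitored qubit is read and disturbed at the same time. Lema, Bou-Comas, Acharya, Oganesyan and Sengupta [1] showed numerically that the mutual information between the initial state and the record then saturates below one bit. They studied two schemes. Model I monitors X, Y and Z equally and is informationally complete. Model II monitors Z while the qubit precesses about X. They estimated the plateaus by a low-efficiency expansion.

Their results are ceilings for particular schemes. Here we ask for a floor common to all schemes: **at a given efficiency, which choice of observables and Hamiltonian reveals the least about the initial state?** It is not obvious that a positive floor exists. Fast precession might average the signal away, and noncommuting detectors might erase it before it is recorded.

For constant Hamiltonians and mean-square error, the answer is Model I (Theorem 1). The informationally complete scheme is thus the least informative one at every efficiency. For the mutual information of two orthogonal pure states, Model I is the worst scheme up to a factor of 0.9, and exactly the worst at η = 1 (Corollary 1). We do not prove exact extremality for this second measure when η < 1.

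The same method determines how the error depends on the drive (Theorem 2). It also bounds the useful duration of a record independently of the Hamiltonian (Theorem 3), and gives a time-averaged floor for time-dependent drives (Theorem 4).

### 1.1 Prior Work

The stationary purity distribution under isotropic monitoring was found by Ruskov, Korotkov and Mølmer [2, 3]. At η = 1 this scheme realizes the coherent-state measurement [4]. Its information, ln 2 − 1/2, is the subentropy of Jozsa, Robb and Wootters [5]. The η = 1 case of Corollary 1 is their averaging argument.

Inefficient monitoring has been optimized for purification of the current state [6, 7], and optimal discrimination has been studied for a relaxing qubit [8, 9]. Purification estimates [7, 10] give Theorem 3 at η = 1. For η < 1 the state generally does not purify, so they do not apply. We know of no earlier result identifying the least informative scheme at η < 1, or proving monotonicity in the drive beyond perturbation theory.

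Several ingredients are borrowed:

- Propagating the measurement effect backward in time is standard [11].
- Qubit measurements are known to act as Lorentz boosts [12].
- Our Hilbert space is a weighted relative of the Möbius-invariant function spaces on the ball [13].
- Variational and Stieltjes formulas for a symmetric operator plus an antisymmetric one come from the theory of convection-enhanced diffusion [14, 15].

The new step is that the nonlinear readout problem has this form exactly, at every efficiency.

### 1.2 Organization of the paper

Section 2 defines the schemes and the measures of information. Section 3 turns the plateau into the solution of a linear equation. Section 4 proves the floor and the dependence on the drive. Section 5 treats finite records and time-dependent drives. The appendices contain the supporting derivations.

## 2. Definitions and models

### 2.1 Quantum trajectories

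A *scheme* consists of a Hamiltonian H = ½Ω·σ and finitely many detectors. Detector i monitors σ_i = b_i·σ, where |b_i| = 1, with rate Γ_i > 0 and efficiency η_i ∈ [0,1]. The state and the record obey [16]

$$
d\rho=-i[H,\rho]dt+\sum_i\Gamma_i(\sigma_i\rho\sigma_i-\rho)dt+\sum_i\sqrt{\eta_i\Gamma_i}\,\big(\sigma_i\rho+\rho\sigma_i-2\,\mathrm{Tr}[\sigma_i\rho]\rho\big)dW_i,
$$

$$
dY_i=2\sqrt{\eta_i\Gamma_i}\,\mathrm{Tr}[\sigma_i\rho]\,dt+dW_i .
\tag{1}
$$

A detector with η_i = 0 represents unobserved dephasing. The drive Ω(t) is deterministic, bounded and piecewise continuous. Put

$$
\Gamma=\sum_i\Gamma_i,\qquad w_i=\Gamma_i/\Gamma,\qquad v_i=\eta_iw_i,\qquad \eta=\sum_iv_i .
$$

We call η the efficiency of the scheme and assume η > 0. The observed and lost parts of the coupling are described by the matrices

$$
M=\sum_iv_i\,b_ib_i^{T},\qquad M'=\sum_i(w_i-v_i)\,b_ib_i^{T}.
$$

### 2.2 Weak measurement models

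We use the continuum limits of the models in [1].

- **Model I** has three orthogonal axes, Γ_i = 1/τ, η_i = η and H = 0.
- **Model II** has the single observable Z, with Γ = 1/τ and H = ωX/2.

A scheme is *isotropic* if M and M′ are both multiples of the identity. Model I is an example.

### 2.3 The posterior and the mutual information

Let P_x be the law of the record when the initial Bloch vector is x. Probabilities are affine in the state, so on the record up to time T,

$$
dP_x/dP_0=1+x\cdot m_T,\qquad |m_T|\le1 .
$$

Expectations 𝔼 are taken under P_0. The vector m_T is a bounded martingale, and we write m for its limit.

Encode a fair bit S = ±1 in the Bloch vector Sn, with |n| = 1. The posterior mean of S is n·m_T, so the mutual information in nats is

$$
I_T(n)=\mathbb E\,\varphi(n\cdot m_T),\qquad
\varphi(u)=\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}2=\sum_{k=2,4,\dots}\frac{u^k}{k(k-1)} .
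\tag{2}
$$

The *plateau* is I(n) = 𝔼φ(n·m). The least mean-square error for estimating S from the whole record is 1 − q(n), where q(n) = 𝔼(n·m)². We average over the monitored axes:

$$
Q=\frac1\eta\sum_iv_i\,q(b_i).
\tag{3}
$$

For both models, 1 − Q is the error for reading |↑⟩ against |↓⟩. The quantity q(n) also governs weakly polarized preparations: the states ±εn have plateau ε²q(n)/2 + O(ε⁴).

### 2.4 A word on notation

Theorems are stated in physical units. Derivations use the time unit 4Γ = 1. We write z_i = b_i·x and ∂_i = b_i·∇ for a variable x ∈ ℝ³. The degree-k part of a power series u is u_k. A star marks quantities of Model I with the same η and Γ as the scheme under discussion.

## 3. Information Content of the Measurement Record – A Linear Equation

### 3.1 An inner product adapted to mutual information

For real homogeneous polynomials of degree k ≥ 2, define

$$
\langle u,u'\rangle=\frac{u(\nabla)\,u'}{(k-2)!},
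$$

and declare different degrees orthogonal. This product is rotation invariant, and distinct monomials are orthogonal. Let ℋ be the completion of the span of the even degrees k ≥ 2.

Since ⟨u, (y·x)^k⟩ = k(k−1)u(y) in degree k, the function φ_y(x) = φ(y·x) satisfies

$$
\langle u,\varphi_y\rangle=u(y),\qquad \|\varphi_y\|^2=\varphi(|y|^2)\le\ln2\qquad(u\in\mathcal H,\ |y|\le1).
\tag{4}
$$

The plateau is therefore a vector F = 𝔼φ_m in ℋ, with F(n) = I(n) and

$$
\|F_k\|^2\le\frac1{k(k-1)},\qquad \|F\|^2\le\ln 2 .
\tag{5}
$$

Let a_i equal ∂_i in degrees k ≥ 3 and zero in degree 2. From the definition of the product, its adjoint in degree k is a_i^†u = (k−1)z_i u. In degree k, set

$$
V_i=a_i-a_i^\dagger,\qquad D_i=k-z_i\partial_i .
$$

The operator V_i is antisymmetric. The operator D_i counts the degree transverse to b_i, so it is symmetric and nonnegative. Define

$$
\mathcal S=\frac12\sum_i\big[v_i(1-V_i^2)+(w_i-v_i)D_i\big],\qquad
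\mathcal A=(\Omega\times x)\cdot\nabla,\qquad
g=\frac12\sum_iv_iz_i^2 .
\tag{6}
$$

On polynomials, 𝒮 is symmetric and changes the degree by 0 or ±2. The operator 𝒜 is antisymmetric and preserves the degree. We have

$$
\langle u,\mathcal Su\rangle\ge\frac\eta2\|u\|^2,\qquad \langle g,F\rangle=\frac\eta2\,Q .
\tag{7}
$$

Both 𝒮 and g are linear in (M, M′), as follows from the explicit form (A2) in Appendix A.

### 3.2 The equation for the plateau

Let m_{t,T} be the vector of Section 2.3 for the state at time t and the record on [t,T]. Put F^{t,T} = 𝔼φ_{m_{t,T}}. These vectors also obey (5).

**Proposition 1.** *For every T ≤ ∞, degree by degree,*

$$
\partial_tF^{t,T}=(\mathcal S-\mathcal A)F^{t,T}-g .
\tag{8}
$$

*For a constant Hamiltonian, the plateau satisfies*

$$
(\mathcal S-\mathcal A)F=g .
\tag{9}
$$

Appendix A gives the proof. The next statement, proved in Appendix B, reduces (9) to finite matrices. Let 𝒫_n ⊂ ℋ consist of the polynomials of degree at most n, with orthogonal projection Π_n.

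**Proposition 2.** *For a constant Hamiltonian, F is the only solution of (9) in ℋ, and each F_k is continuous in Ω. For n ≥ 2, the equation Π_n(𝒮 − 𝒜)u^{(n)} = g has a unique solution u^{(n)} ∈ 𝒫_n. These solutions are bounded in ℋ and converge to F in each degree.*

## 4. Information Content of the Measurement Record – The Floor

### 4.1 Two solvable schemes

Take d = 2 or 3 orthogonal detectors with equal rates, common efficiency η and H = 0. Denote the value of Q by Q_d(η), and put β = (1−η)/η.

For η < 1, the plateau is the average of φ_m over the following law. The direction of m is uniform in the span of the axes. Independently, y = |m|²/(1−|m|²) has density proportional to

$$
y^{d/2-1}(1+y)^{1/2}e^{-(d-1)\beta y/2},\qquad y>0 .
\tag{10}
$$

For η = 1, take |m| = 1 instead. For d = 3 this is the stationary law of [2]. Appendix C verifies both cases and obtains

$$
Q_3=\frac13\left[1-\beta+\beta\,\frac{K_0(\beta/2)}{K_1(\beta/2)}\right],\qquad
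Q_2=\frac12\left[1-\frac{\beta J}{2+J}\right].
\tag{11}
$$

Here K_0 and K_1 are modified Bessel functions, and J = √(2π/β) e^{β/2} erfc√(β/2). At η = 1, Q_d = 1/d.

Let μ_j be the mean of |m|^{2j} for d = 3. Model I then has

$$
F_*(x)=\sum_{j\ge1}\frac{\mu_j\,|x|^{2j}}{(2j-1)\,2j\,(2j+1)} .
\tag{12}
$$

Its plateau I_*(η) is the value of (12) at |x| = 1.

### 4.2 The least informative scheme

**Theorem 1.** *Every scheme with efficiency η and a constant Hamiltonian satisfies*

$$
Q-Q_3(\eta)\ \ge\ \|F-F_*\|^2\ \ge\ \frac1{\ln2}\,\max_{|n|=1}\big(I(n)-I_*(\eta)\big)^2 .
\tag{13}
$$

*In particular Q ≥ Q₃(η). Equality Q = Q₃(η) holds if and only if the scheme is isotropic.*

*Proof.* Let u and u_* be the solutions in 𝒫_n for the given scheme and for Model I. By uniqueness, u_* is rotation invariant, so 𝒜u_* = 0.

Averaging M and M′ over all rotations gives the matrices of Model I. By linearity and the invariance of u_*,

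$$
\langle g,u_*\rangle=\langle g_*,u_*\rangle,\qquad
\langle u_*,\mathcal Su_*\rangle=\langle u_*,\mathcal S_*u_*\rangle=\langle g_*,u_*\rangle .
\tag{14}
$$

Pair the equation for u with u and with u_*. Antisymmetry of 𝒜 gives ⟨u,𝒮u⟩ = ⟨g,u⟩ and ⟨u_*,𝒮u⟩ = ⟨g_*,u_*⟩. Hence

$$
\langle g,u\rangle-\langle g_*,u_*\rangle=\langle u-u_*,\mathcal S(u-u_*)\rangle\ge\frac\eta2\|u-u_*\|^2 .
$$

Let n → ∞. The left side involves only degree 2 and tends to (η/2)(Q − Q₃). Fatou's lemma gives the first inequality in (13), and (4) gives the second.

If the scheme is isotropic, F_* solves (9) for every Ω, so Q = Q₃. Conversely, Q = Q₃ forces F = F_*, and hence 𝒮F_* = g. Appendix D shows that this implies isotropy. ∎

Thus some monitored axis always has q(b_i) ≥ Q₃(η), whereas Model I has q(n) = Q₃(η) on every axis. By (13), a scheme with Q close to the floor also has nearly the plateau of Model I in every basis.

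### 4.3 Mutual information

**Corollary 1.** *For a constant Hamiltonian, some monitored axis satisfies*

$$
I(b_i)\ \ge\ \varphi\big(\sqrt{Q_3(\eta)}\big)\ \ge\ 0.9\,I_*(\eta).
$$

*The ratio φ(√Q₃)/I_\* tends to 1 as η → 0. At η = 1, max_n I(n) ≥ I_\*(1) = ln 2 − 1/2.*

The first inequality follows from Theorem 1 and Jensen's inequality, because φ(√·) is increasing and convex. Appendix E proves the rest.

| η | Q₃ | Q₂ | φ(√Q₃), bits | I_*, bits |
|---|---|---|---|---|
| 0.1 | 0.0459 | 0.0852 | 0.0333 | 0.0338 |
| 0.5 | 0.1860 | 0.3020 | 0.1387 | 0.1449 |
| 1 | 1/3 | 1/2 | 0.2560 | 0.2787 |

*Table 1. Values of (11) and (12). The least possible best-basis plateau lies between the last two columns.*

### 4.4 Dependence on the drive

Fix the detectors and a unit vector e, and let Ω = ωe. The *averaged scheme* has H = 0, with M and M′ averaged over rotations about e. It is realized by splitting each detector into three equal copies rotated by multiples of 120°. Denote its value of Q by Q̄.

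**Theorem 2.** *There is a finite nonnegative measure θ on (0,∞) such that*

$$
Q(\omega)=\bar Q+\int\frac{d\theta(\lambda)}{1+\lambda\omega^2}.
\tag{15}
$$

*Thus Q is even in ω and completely monotone in ω². As |ω| → ∞, the plateau converges uniformly in n to that of the averaged scheme.*

*Proof.* Write 𝒜 = ω𝒜₁. On 𝒫_n, put

$$
\mathcal S_n=\Pi_n\mathcal S\Pi_n,\qquad h=\mathcal S_n^{-1/2}g,\qquad B=\mathcal S_n^{-1/2}\mathcal A_1\mathcal S_n^{-1/2}.
$$

The matrix B is real and antisymmetric, so

$$
\langle g,u^{(n)}\rangle=\langle h,(1-\omega B)^{-1}h\rangle=\langle h,(1+\omega^2B^TB)^{-1}h\rangle .
$$

This is the integral of (1+λω²)^{-1} against the spectral measure of BᵀB at h. By (7), its mass is at most 2‖g‖²/η.

Take a weakly convergent subsequence of these measures on the compact interval [0,∞]. Proposition 2 gives (15) for ω ≠ 0, with the atom at zero supplying the constant term. Continuity extends the formula to ω = 0.

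It remains to identify the constant. By (5), any sequence |ω| → ∞ has a subsequence along which F converges in each degree to some F̄ ∈ ℋ. Dividing (9) by ω gives 𝒜₁F̄ = 0, so F̄ is invariant under rotations about e.

Now average (9) over these rotations, which removes the term 𝒜F, and pass to the limit. This shows that F̄ solves (9) for the averaged scheme. By uniqueness it is that scheme's plateau, and Q tends to Q̄. The convergence is uniform on the sphere because |F_k(n)| ≤ 1/(k(k−1)). ∎

In Model II, Q(0) = 1 and Q̄ = Q₂(η) ≤ 1/2. The error therefore increases strictly with |ω|τ, from 0 to 1 − Q₂(η). At fixed nonzero drive, a stronger measurement always lowers it. The nonmonotonic mutual information found in [1] at finite precession angle per step has no counterpart for this error in the continuum limit.

A single detector can approach the lower floor Q₃. If (b·e)² = 1/3, the averaged scheme is isotropic. Hence Q₃(η) is also the infimum of Q over single-detector schemes.

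## 5. Initial state recovery with time-dependent drives

In [1], the useful length of a record is related to the relaxation time of the mean dynamics. In Model II that time is of order 1/(ω²τ) for weak drive, and so can be arbitrarily long. The saturation time of the information stays bounded.

**Theorem 3.** *For every scheme, every prescribed drive Ω(t) and every unit vector n,*

$$
0\le I(n)-I_T(n)\le(\ln2)\,e^{-2\eta\Gamma T}.
$$

*The exponent cannot be improved uniformly over schemes.*

The proofs in this section use a cutoff. Let χ multiply degree k by χ_k = min{1, max{0, 2 − k/N}}. Appendix B shows that every u ∈ ℋ satisfies

$$
\big|\langle\chi u,\mathcal S\chi u\rangle-\langle\chi^2u,\mathcal Su\rangle\big|\le8\eta\sum_{k\ge N-2}\|u_k\|^2 .
\tag{16}
$$

By (5), this error tends to zero as N → ∞, uniformly in time for the vectors below.

*Proof of Theorem 3.* The lower bound is data processing. For the upper bound, put G(t) = F^{t,∞} − F^{t,T}. By (8), ∂_tG = (𝒮 − 𝒜)G. Since 𝒜 is antisymmetric in each degree, (7) and (16) give

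$$
\partial_t\|\chi G\|^2=2\langle\chi^2G,\mathcal SG\rangle\ge\eta\|\chi G\|^2-o(1).
$$

Integrate over [0,T] and let N → ∞. Since G(T) = F^{T,∞}, we obtain ‖G(0)‖² ≤ e^{−ηT} ln 2. By (4), G(0) evaluated at n is at most e^{−ηT/2} ln 2. Restoring units replaces T by 4ΓT.

For sharpness, take Model II with ω = 0 and n along Z. This is a binary-input Gaussian channel with signal-to-noise ratio γ = 4ηΓT. Its missing information is e^{−γ/2+o(γ)}. ∎

A record of length ln(1/ε)/(2ηΓ) therefore comes within ε bits of the plateau. Choosing this length requires no knowledge of the Hamiltonian.

Next, let Q(t) be the quantity (3) for reading the state at time t from the record on [t,∞).

**Theorem 4.** *For every scheme and every prescribed drive,*

$$
\frac1T\int_0^TQ(t)\,dt\ \ge\ Q_3(\eta)-\frac1{\eta\Gamma T}.
$$

*Proof.* Write F(t) = F^{t,∞}. Let u_* be the solution for Model I in 𝒫_n, and take N ≥ n + 2. Expand the inequality

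$$
0\le\langle\chi F-u_*,\mathcal S(\chi F-u_*)\rangle
$$

using (14), (16) and 𝒮F = g + 𝒜F + ∂_tF. The result is

$$
0\le\langle g,F\rangle-\langle g_*,u_*\rangle+\partial_t\Big[\tfrac12\|\chi F\|^2-2\langle u_*,F\rangle\Big]+o(1).
$$

Integrate over [0,T]. Let N → ∞ and then n → ∞, so that u_* converges weakly to F_*. By (4), both ‖F‖² and ⟨F_*,F⟩ are averages of φ, and so lie in [0, ln 2]. Hence

$$
\frac\eta2\int_0^T\big(Q(t)-Q_3\big)\,dt\ge-\frac52\ln2 .
$$

In physical units, the deficit in the time average is at most 5 ln 2/(4ηΓT), which is less than 1/(ηΓT). ∎

## 6. Conclusion

Within the class (1), a constant Hamiltonian cannot hide every basis from a detector of positive efficiency. In the averaged mean-square sense, the most it can do is to make the monitoring effectively isotropic. A prescribed time-dependent drive cannot beat this floor on long-time average, nor delay saturation beyond the time scale 1/(2ηΓ).

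We conjecture that the factor 0.9 in Corollary 1 can be replaced by 1 for the best basis. Our argument does not give this, because the exact quadratic form in (9) is ⟨g,F⟩, while the mutual information is ⟨φ_n,F⟩. Feedback, energy relaxation and larger systems also lie outside the results proved here.

## Appendix A. Derivation of the Linear Equation

We use the standard linear form of (1) [16]. Under Wiener measure for Y, the unnormalized state ½(p₀ + p·σ) obeys

$$
dp_0=\sum_i\sqrt{v_i}\,(b_i\cdot p)\,dY_i,\qquad
dp=\Big[\Omega\times p-\frac12\sum_iw_i\big(p-(b_i\cdot p)b_i\big)\Big]dt+\sum_i\sqrt{v_i}\,p_0b_i\,dY_i .
$$

The density of the physical record law is p₀. Under that law, the normalized state solves (1).

Let Λ be the 4×4 propagator from t to T, and let e₀ = (1,0,0,0). Then Λᵀe₀ = ℓ·(1, m_{t,T}), where ℓ is the density of P₀.

The matrix Λ is the limit of time-ordered products of Euler steps with independent Gaussian increments. Transposition reverses their order and changes Ω to −Ω, since all other coefficient matrices are symmetric. Consequently, under P₀, m_{t,T} has the law at time u = T − t of the diffusion

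$$
dr=-\Big[\Omega(T-u)\times r+\frac12\sum_iw_i\big(r-(b_i\cdot r)b_i\big)\Big]du+\sum_i\sqrt{v_i}\,\big(b_i-(b_i\cdot r)r\big)dW_i,\qquad r(0)=0 .
\tag{A1}
$$

For even k ≥ 2, put F_k = 𝔼(x·r)^k/(k(k−1)). Itô's formula gives

$$
\partial_uF_k=\mathcal AF_k-\frac12\sum_iw_iD_iF_k+\frac12\sum_iv_i\,\mathbb E\Big[(x\cdot r)^{k-2}\big(z_i-(b_i\cdot r)(x\cdot r)\big)^2\Big].
$$

The last expectation equals

$$
z_i^2\,\mathbb E(x\cdot r)^{k-2}-2(k-1)z_i\partial_iF_k+\partial_i^2F_{k+2}.
$$

Its first term is z_i² for k = 2, and (k−2)(k−3)z_i²F_{k−2} for k ≥ 4.

To compare with (6), note that in degree k

$$
a_ia_i^\dagger=(k-1)(1+z_i\partial_i),\qquad a_i^\dagger a_i=(k-2)z_i\partial_i,\qquad (a_i^\dagger)^2=k(k-1)z_i^2 .
$$

Therefore, in degree k,

$$
\mathcal S=\frac12\sum_iw_iD_i+\frac12\sum_iv_i\big[2(k-1)z_i\partial_i-k(k-1)z_i^2-a_i^2\big].
\tag{A2}
$$

Thus ∂_uF = −(𝒮 − 𝒜)F + g, which is (8) for finite T.

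Martingale convergence and bounded convergence extend the integrated equation to T = ∞. For constant Ω, F^{t,∞} does not depend on t, which gives (9). ∎

The same calculation has two further consequences. Let 𝒢 be the generator of (A1) for constant Ω.

First, a probability measure ν on the ball gives a solution ∫φ_m dν of (9) exactly when ∫𝒢p dν = 0 for all even polynomials p. This uses that the functions (x·r)^k span those polynomials.

Second, for Ω = 0, (A2) says that 𝒢 = −𝒮 on even polynomials, modulo constants. On a function ψ of s = |x|², the rotation term vanishes and

$$
\mathcal G\psi=(\eta-s)\psi'+(x^TMx)\big[(s-1)\psi'+2(1-s)^2\psi''\big]+(x^TM'x)\,\psi' .
\tag{A3}
$$

## Appendix B. Truncation in the Degree

### B.1 Proof of (16)

By symmetry of 𝒮, the difference in (16) equals

$$
-\sum_k(\chi_{k+2}-\chi_k)^2\,\langle u_k,\mathcal Su_{k+2}\rangle .
$$

Only terms with N − 2 < k < 2N contribute, and |χ_{k+2} − χ_k| ≤ 2/N.

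In degree k, a_i^†a_i ≤ k(k−2), so ‖a_i‖ ≤ k − 1. The block of 𝒮 from degree k + 2 to degree k is −½Σv_i a_i². Its norm is at most ηk(k+1)/2 ≤ 2ηN². Each term is therefore at most 8η‖u_k‖‖u_{k+2}‖, and Cauchy–Schwarz gives (16). ∎

### B.2 Proof of Proposition 2

Suppose u ∈ ℋ solves (𝒮 − 𝒜)u = 0. Then ⟨χ²u,𝒮u⟩ = ⟨χ²u,𝒜u⟩ = 0. By (7) and (16), ‖χu‖ → 0 as N → ∞, so u = 0. This proves uniqueness.

The truncated matrix has positive definite symmetric part and is therefore invertible. Pairing its equation with u^{(n)} gives ‖u^{(n)}‖ ≤ 2‖g‖/η.

Every degreewise limit point of u^{(n)} lies in ℋ. It solves (9), because each component of that equation involves at most three degrees. By uniqueness it equals F. The same compactness argument, using (5), proves continuity in Ω. ∎

## Appendix C. The Solvable Schemes

For the schemes of Section 4.1, 𝒢 preserves the span of the d axes and commutes with its orthogonal group. Stationarity of an invariant law on that span can thus be tested on polynomials in s alone. There (A3) becomes 𝒢ψ = A(s)ψ″ + C(s)ψ′, with

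$$
A=\frac{2\eta}d\,s(1-s)^2,\qquad C=\eta-s+\frac sd(1-2\eta+\eta s).
\tag{C1}
$$

For η < 1, the density (10) expressed in s is

$$
\pi(s)\propto s^{d/2-1}(1-s)^{-(d+3)/2}\exp\Big[-\frac{(d-1)\beta}{2(1-s)}\Big].
$$

Differentiation gives (Aπ)′ = Cπ, and Aπ vanishes at both endpoints. Hence ∫(𝒢ψ)π ds = 0. For η = 1, both A and C vanish at s = 1. In either case, Proposition 2 identifies the resulting solution of (9) with the plateau.

It remains to compute Q_d = [1 − 𝔼(1+y)^{-1}]/d. For d = 3, substituting y = (cosh t − 1)/2 gives

$$
\int_0^\infty\!\sqrt{y(1+y)}\,e^{-\beta y}dy=\frac{e^{\beta/2}K_1}{2\beta},\qquad
\int_0^\infty\!\sqrt{\frac y{1+y}}\,e^{-\beta y}dy=\frac{e^{\beta/2}(K_1-K_0)}2,
$$

with Bessel functions evaluated at β/2. For d = 2, the corresponding integrals are (2+J)/β and J. Their ratios give (11).

## Appendix D. The Equality Case

Suppose 𝒮F_* = g, and write F_* = ψ(s). Then 𝒢ψ + g is constant, both for the given scheme and for Model I. Put

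$$
h_1=\tfrac12+(s-1)\psi'+2(1-s)^2\psi'',\qquad h_2=\psi' .
$$

Subtract the two identities using (A3). With M₀ and M₀′ the traceless parts of M and M′, we get

$$
(x^TM_0x)\,h_1(s)+(x^TM_0'x)\,h_2(s)=0 .
$$

If the scheme is not isotropic, h₁ and h₂ are linearly dependent. Since h₂ is not identically zero, h₁ = c h₂ for some constant c. The identity for Model I reads

$$
(\eta-s)\psi'+\frac s3\big[\eta h_1+(1-\eta)h_2\big]=\text{const}.
$$

It then reduces to (η − κs)ψ′ = const for some κ. The Taylor coefficients of ψ′ must therefore form a geometric sequence.

By (12), the first three are μ₁/6, μ₂/30 and μ₃/70, so μ₁μ₃ = (7/15)μ₂². This contradicts μ₁μ₃ ≥ μ₂² > 0. ∎

## Appendix E. Bounds on the Mutual Information

Write μ = μ₁ = 3Q₃. Stationarity in (C1) with d = 3, tested on s and s², gives

$$
(2+2\eta)\mu=3\eta+\eta\mu_2,\qquad (2+6\eta)\mu_2=5\eta\mu+3\eta\mu_3 .
$$

Since μ₂ ≥ μ², the first identity implies η[2 + (1−μ)²] ≤ 2μ, and so η ≤ μ. Since μ₂ ≤ 1, it also implies μ ≤ 2η. Since μ₃ ≤ μ₂, the second identity gives

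$$
\mu_2\le\frac{5\eta\mu}{2+3\eta}\le\frac{5\mu^2}{2+3\mu}.
$$

The coefficients in (12) sum to ∫₀¹φ = ln 2 − 1/2. Using μ_j ≤ μ₂ for j ≥ 2, we find

$$
I_*\le\frac\mu6+\Big(\ln2-\frac23\Big)\mu_2\le\frac\mu6\Big[1+\frac{0.8\,\mu}{2+3\mu}\Big],
\qquad
\varphi(\sqrt{Q_3})\ge\frac\mu6\Big[1+\frac\mu{18}\Big].
$$

The ratio of the second bound to the first is at least 0.9 provided

$$
\Big(0.1+\frac\mu{18}\Big)(2+3\mu)-0.72\,\mu\ge0 .
$$

This quadratic has positive leading coefficient and negative discriminant, so the condition holds. As η → 0 we have μ → 0, and the ratio of the bounds tends to 1. Jensen's inequality gives φ(√Q₃) ≤ I_*, so φ(√Q₃)/I_* → 1.

Finally, let η = 1, so that M′ = 0 and Tr M = 1. By (A3),

$$
\mathcal Gs=(1-s)(1-x^TMx)\ge(1-s)^2 .
$$

The mean of 𝒢s under the law of m is zero, by (9) and Appendix A. Hence |m| = 1 almost surely. The average of I(n) over the sphere is then ∫₀¹φ = ln 2 − 1/2, so some n attains at least this value. ∎
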